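# Hybrid RL on Its Own Logs: Offline and Online Sample Sizes Multiply

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid reinforcement learning (RL) algorithm turns $N_0$ logged trajectories and $N_1$ online episodes into a policy. We ask what happens when that policy writes the next logs, everything else is deleted, and the algorithm is run again, indefinitely. We show that the optimal long-run sub-optimality gap of this closed loop is $\tilde\Theta(1/\sqrt{N_0(N_0+N_1)})$, so the two sample sizes multiply. For linear contextual bandits with a known context distribution, the minimax rate is $\tilde\Theta(d/\sqrt{N_0(N_0+N_1)})$. For tabular Markov decision processes (MDPs) with unknown transitions, we reach a gap with leading term $\tilde O(H^2SA/\sqrt{N_0N_1})$ within $\tilde O(1+N_0/(SA))$ generations, from any initial policy. This improves the rate of demonstration-regularized RL, which requires logs written by an expert. Finally, algorithms that output deterministic policies, including optimistic exploration followed by pessimistic selection, stay at $\tilde\Omega(1/\sqrt{N_0+N_1})$ for any polynomial number of generations.

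## 1 Introduction

Hybrid RL combines an offline dataset, collected by a behavior policy $\rho$, with online interaction. Huang et al. (2025) study a general recipe for it: pool all the data, explore optimistically, and select the final policy pessimistically. Their sub-optimality bound has order $1/\sqrt{N_0/\mathtt C(\pi^*|\rho)+N_1}$, where $\mathtt C(\pi^*|\rho)$ measures how poorly $\rho$ covers an optimal policy. Under this additive law, even a trajectory logged by an optimal policy is worth only one online episode.

That analysis takes $\rho$ as given. In a system that is retrained regularly, however, $\rho$ is the output of the previous run. A better output gives better logs, and better logs give a better output. On the other hand, if only the latest logs survive, each generation must recover its predecessor's knowledge from a finite sample, and repeated copying can cause collapse (Shumailov et al., 2024). This leads to our first question:

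> *How good does a hybrid RL algorithm become when it is run repeatedly on its own logs?*

Expert logs are known to allow more than the additive law (Tiapkin et al., 2024). So we also ask:

> *Can a system that never meets an expert do as well as one that is handed expert logs?*

Our contributions are as follows.

- We give closed-loop algorithms with long-run gap $\tilde O(1/\sqrt{N_0(N_0+N_1)})$ in tabular MDPs and linear contextual bandits. They assume no coverage and keep no parameters, counters or random seeds between generations. When $N_0=N_1=n$, the gap is $\tilde O(1/n)$, although no generation sees more than $2n$ episodes.
- We prove lower bounds of the same order in $N_0$ and $N_1$, which also hold for expert logs. Up to logarithms, they match the dependence on $d$ in the linear case. In the tabular case with large $N_1$, they match the dependence on $H$ and $S$ and leave a factor $\sqrt A$.
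- We show that deploying randomized policies is necessary. With deterministic outputs, $G$ generations improve the additive law by at most a factor of order $\sqrt{\log G}$.

**Table 1.** Sub-optimality gaps, without constants and logarithms.

| Source of the logs | Result | Gap |
|---|---|---|
| Given $\rho$ | Huang et al. (2025), tabular | $H^2\sqrt{SA/(N_0/\mathtt C+N_1)}$ |
| Expert, $N_1=0$ | Rajaraman et al. (2020) | $H^2S/N_0$ |
| Expert | Tiapkin et al. (2024) | $H^3S^{3/2}A/\sqrt{N_0N_1}$ |
| Closed loop, tabular | Theorem 4.1 | $H^2SA/\sqrt{N_0N_1}+H^4S^2A/N_1$ |
| Closed loop, tabular | Corollary 4.1 | $H^2S/N_0$ |
| Closed loop, tabular | Lower bound, under the conditions of Theorem 5.1 | $H^2S/\sqrt{N_0(N_0+N_1/A)}$ |
| Closed loop, linear | Upper and lower bound | $d/\sqrt{N_0(N_0+N_1)}$ |

Appendix A discusses earlier work and the origins of our tools.

## 2 Problem Formulation

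**Notations.** We write $N=N_0+N_1$. The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants, and a tilde hides logarithms.

### 2.1 Preliminaries

An episodic MDP has $H$ steps, $A\ge2$ actions and random rewards in $[0,1]$. The step is part of the state, so the states form layers $\mathcal X_1,\dots,\mathcal X_H$. For a state-action pair $z=(x,a)$, let $r(z)$ be the mean reward and $P_zf$ the mean of $f$ at the next state. All functions vanish after layer $H$.

Policies are Markov and may be randomized. A policy $\pi$ has value $V^\pi$ and visit probabilities $\mu^\pi(x)$ and $\mu^\pi(z)$. We write $\langle\mu^\pi,f\rangle$ for the expected sum of $f$ along a trajectory. Fix a deterministic policy $\pi^*$ that is optimal from every state, and let $\text{Sub-opt}(\pi)=V^{\pi^*}-V^\pi$. The relative entropy between trajectory laws is $\mathrm{KL}(\pi\|\sigma)=\langle\mu^\pi,\log(\pi/\sigma)\rangle$.

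### 2.2 Closed-Loop Hybrid Learning

A hybrid algorithm receives $N_0\ge1$ independent trajectories of a policy $\rho$, called the *logs*. It is not told $\rho$. It plays at most $N_1$ online episodes and outputs a policy $\hat\pi$.

The *closed loop* starts from an arbitrary $\rho_0$. In generation $g$, the algorithm runs on fresh logs of $\rho_{g-1}$, and its output becomes $\rho_g$. Nothing else passes between generations. We measure
$$\mathrm{Gap}_G=\frac1G\sum_{g=1}^G\mathbb E\,\text{Sub-opt}(\rho_g),\qquad \mathrm{Gap}_\infty=\limsup_{G\to\infty}\mathrm{Gap}_G .$$
This is the average loss per deployed episode. As usual for the sub-optimality objective, the online exploration episodes are not charged.

## 3 A Closed-Loop Hybrid RL Framework

### 3.1 Cloning and Tilting

Logged rewards describe one generation's experience. Logged *actions* can summarize many generations. Our algorithms therefore **clone** the behavior policy from its actions and **tilt** the clone toward higher reward.

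For intuition, cloning adds noise of variance $1/N_0$, and a tilt of size $\eta$ based on online data adds variance $\eta^2/N_1$. Stochastic gradient ascent with this noise has an error floor of $1/(\eta N_0)+\eta/N_1$. The minimum over $\eta$ has order $1/\sqrt{N_0N_1}$. Section 4 makes this rigorous.

When online episodes are scarce, we tilt by filtering the logs instead.

**Algorithm 1 (Filtered cloning).** The input is the logs and a finite policy class $\mathcal R$.

1. Draw $J\sim\mathrm{Poisson}(N_0/2)$.
2. Keep each of the first $J$ trajectories independently, with probability equal to its total reward divided by $H$.
3. Output $\sigma\in\mathcal R$ with probability proportional to $\prod\sigma(a|x)$, where the product runs over all steps of all kept trajectories.

If $J>N_0$ or all the products vanish, output any member of $\mathcal R$.

### 3.2 Theoretical Analysis

**Definition 3.1 (Drift condition).** An algorithm has *$(B,\varepsilon)$-drift* in an environment if there is a map $\Psi$ from policies to $[0,B]$ such that, for every behavior policy $\rho$,
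$$\mathbb E\big[\text{Sub-opt}(\hat\pi)+\Psi(\hat\pi)\big]\le\Psi(\rho)+\varepsilon .$$

Summing over generations gives
$$\mathrm{Gap}_G\le\varepsilon+B/G. \tag{1}$$

**Definition 3.2 (Climbable class).** A class $\mathcal R$ is *climbable to* $\sigma^*\in\mathcal R$ if every member is joined to $\sigma^*$ by a sequence in $\mathcal R$ with two properties. Values are nondecreasing along the sequence, and consecutive trajectory laws are within total variation distance $1/N_0$.

**Theorem 3.1.** *Let $\mathcal R$ be climbable to $\sigma^*$, with $M=|\mathcal R|\ge2$. From any $\rho_0$, Algorithm 1 satisfies*
$$\mathbb E\,\text{Sub-opt}(\rho_g)\le\text{Sub-opt}(\sigma^*)+\frac{CH\log(MN_0)}{N_0}\qquad\text{for all } g\ge CM^2(N_0+\log M).$$

**Remark 3.1.** The theorem needs no online episodes, but its waiting time is long. We use it only to determine $\mathrm{Gap}_\infty$ when $N_1$ is small. The algorithms below need about $N_0$ generations.

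## 4 Examples

### 4.1 Tabular MDPs

Let each layer have at most $S$ states. The initial state $x_1$ is fixed, which can be arranged by adding one step. Rewards and transitions are unknown.

The new difficulty is forgetting. If the deployed policy rarely visits a state, the next generation cannot recover what was learned there, even if $\pi^*$ visits that state often. We address this with a **protection** step. It gives each state a bonus that covers, in advance, what the next cloning step will lose there.

Set $\ell=\log(10HS^2AN^2)$, $\lambda=5HS\ell$, $\Lambda=H\lambda$, $\omega=1+1/H$, $c_0=1800$, and
$$m=\min\Big\{N_0,\ \frac{N_1}{\Lambda^2\ell}\Big\},\qquad \eta=\frac1H\sqrt{\frac{N_1}{m\ell}} .$$
All recursions below run backward through the layers.

**Algorithm 2 (Clone, tilt and protect).**

1. **Clone.** With $X$ denoting visit counts in the logs, set $\bar\rho(a|x)=\dfrac{X(x,a)+1}{X(x)+A}$.

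2. **Explore.** For $t=1,\dots,K=\lfloor N_1/9\rfloor$, let $n_t$ and $\hat P^t$ be the counts and empirical transitions from the first $t-1$ online episodes. At unvisited pairs, take $\hat P^t$ uniform. Put $u_t=\lambda/\max\{n_t,\lambda\}$ and play the policy $\pi_t$ that is greedy for
$$Y_t(z)=\min\{1,\ 2u_t(z)+\omega\hat P^t_zY_t\},\qquad Y_t(x)=\max_aY_t(x,a).$$
Let $n,\hat P,u$ be these quantities after $K$ episodes, and let $\hat\mu^\pi$ denote visit probabilities under $\hat P$. Call $z$ *known* if $n(z)\ge\Lambda$.

3. **Replay.** Play each $\pi_t$ eight more times. If some known $z$ receives fewer than $n(z)$ replay visits, output the uniform policy and stop.

4. **Tilt.** For known $z$, let $Q(z)$ be the average of $\eta\cdot\text{reward}+W(\text{next state})$ over its first $n(z)$ replay visits. For other $z$, let $Q(z)=0$. Here
$$W(x)=\log\sum_a\bar\rho(a|x)e^{Q(x,a)},\qquad \rho^+(a|x)=\bar\rho(a|x)e^{Q(x,a)-W(x)}.$$

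5. **Protect.** Write $k_\pi(x)=\mathrm{KL}(\pi(\cdot|x)\|\rho^+(\cdot|x))$. Find a policy $\pi^\circ$ maximizing
$$\sum_h\omega^{h-1}\sum_{x\in\mathcal X_h}\Big[\frac{c_0A}{m}\log\big(m\hat\mu^\pi(x)+A/\ell\big)-\hat\mu^\pi(x)k_\pi(x)\Big]. \tag{2}$$
This is a concave program in the variables $\hat\mu^\pi(z)$. Set
$$b(x)=\frac{c_0A}{m\hat\mu^{\pi^\circ}(x)+A/\ell},\qquad U(x)=b(x)+\log\sum_a\rho^+(a|x)e^{\omega\hat P_{x,a}U}.$$
Output $\hat\pi(a|x)=\rho^+(a|x)\exp\{b(x)+\omega\hat P_{x,a}U-U(x)\}$.

**Theorem 4.1.** *Let $N_1\ge9$. For every tabular MDP, every $\rho_0$ and every $G$, Algorithm 2 satisfies*
$$\mathrm{Gap}_G\le C\Big(1+\frac{N_0\ell}{SAG}\Big)\left(H^2SA\sqrt{\frac{\ell}{N_0N_1}}+\frac{H^4S^2A\,\ell^2}{N_1}\right).$$

**Corollary 4.1.** *With a suitable class, Algorithm 1 has $\mathrm{Gap}_\infty\le CH^2S\log(2AN_0)/N_0$ in every tabular MDP.*

**Remark 4.1.** Use Algorithm 1 when $N_1\le\max\{N_0,8\}$ and Algorithm 2 otherwise. For fixed $S,A,H$, this gives $\mathrm{Gap}_\infty=\tilde O(1/\sqrt{N_0(N_0+N_1)})$. No concentrability coefficient appears. The logarithms do not involve $G$, so copying errors never accumulate.

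**Remark 4.2.** The leading term of Theorem 4.1 is smaller than the expert-data rate of Tiapkin et al. (2024) by a factor $H\sqrt S$. Also,
$$\min\{H^2S/N_0,\ H^4S^2A/N_1\}\le\sqrt{H^6S^3A/(N_0N_1)}.$$
So the better of our two bounds is never worse than theirs, up to logarithms.

### 4.2 Linear Contextual Bandits

Let $H=1$ and $r(x,a)=\phi(x,a)^\top\theta^*$, with known features in $\mathbb R^d$, $\|\phi\|_2\le1$ and $\|\theta^*\|_2\le\sqrt d$. Contexts come from a known distribution on a finite set of any size. By restricting to their span, we may assume that the features span $\mathbb R^d$.

Write $v^\pi=\mathbb E_\pi\phi$ and $\Sigma^\pi=\mathbb E_\pi\phi\phi^\top$. Let $\pi_e$ maximize $\log\det\Sigma^\pi$, and put $\Sigma=\Sigma^{\pi_e}$.

**Algorithm 3.** Let $\hat v$ be the mean feature vector in the logs. Play $\pi_e$ for $N_1$ rounds and set $\hat\theta=\Sigma^{-1}\frac1{N_1}\sum_t r_t\phi(x_t,a_t)$. With $\eta=\sqrt{N_1/N_0}$, output a maximizer of
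$$\eta\,\hat\theta^\top v^\pi-\tfrac12(v^\pi-\hat v)^\top\Sigma^{-1}(v^\pi-\hat v).$$

**Theorem 4.2.** *For $N_1\ge1$ and any $\rho_0$, Algorithm 3 satisfies*
$$\mathrm{Gap}_G\le\Big(1+\frac{2N_0}{G}\Big)\frac{d}{\sqrt{N_0N_1}} .$$

**Corollary 4.2.** *For all $N_0\ge1$ and $N_1\ge0$, some algorithm has $\mathrm{Gap}_\infty=\tilde O\big(d/\sqrt{N_0(N_0+N_1)}\big)$.*

## 5 Lower Bounds

Both lower bounds allow a different algorithm in each generation.

**Theorem 5.1.** *For every closed-loop algorithm, the following hold even if $\rho_0=\pi^*$.*

*(a) If $N_0\ge d\ge2$, some two-action linear contextual bandit with a known context distribution has $\mathrm{Gap}_\infty\ge c\,d/\sqrt{N_0(N_0+N_1)}$.*

*(b) Let $S\ge4$, $H\ge6$ and $N_0\ge HS$. If $S\ge CA\log H$ or $N_1\ge H^2AN_0$, some tabular MDP has*
$$\mathrm{Gap}_\infty\ge\frac{c}{\log(2A)}\cdot\frac{H^2S}{\sqrt{N_0(N_0+N_1/A)}} .$$
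*If neither condition holds, the bound remains true with $H$ in place of $H^2$.*

*The same bounds apply to the expected gap of a single run on logs of $\pi^*$.*

*Proof sketch.* We hide independent bandit problems at states that the logs rarely contain. A generation could still pass on their solutions by coding them into its actions at common states. Such messages cost reward, so a nearly optimal policy can send only a few bits. Appendix D gives the full argument.

**Theorem 5.2.** *Suppose the algorithm always outputs a deterministic policy, possibly chosen at random. For every $G$ there is a two-armed Bernoulli bandit on which the loop started from arm 1 has*
$$\mathrm{Gap}_G\ge\frac{c}{\sqrt{(N_0+N_1)\log(16G)}} .$$

**Remark 5.1.** Theorem 5.2 covers the framework of Huang et al. (2025) with per-action confidence bounds, whose final step selects an arm with the largest lower bound. On two-armed bandits, Algorithm 3 has $\mathrm{Gap}_G\le6/\sqrt{N_0N_1}$ once $G\ge N_0$. The mixing weights of a randomized policy are what carry weak evidence between generations.

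## 6 Conclusion

When hybrid RL is run on its own logs, the effective sample size is of order $N_0(N_0+N_1)$, the same order that expert logs provide. We do not resolve three points:

- The tabular bounds differ by $\sqrt A$ for large $N_1$, and by other polynomial factors in $S,A,H$ in some remaining ranges.
- For $N_1\ll N_0$, our optimal rate comes with a waiting time that is exponential in the dimension.
- Algorithm 3 uses the context distribution.

## A Related Works

**Hybrid RL.** Xie et al. (2021), Li et al. (2023), Huang et al. (2025) and Chandak et al. (2026) study a single run on a given dataset, with guarantees that depend on its coverage. We know of no earlier minimax analysis of the closed loop.

**Learning from demonstrations.** The closest work is Tiapkin et al. (2024), who obtained a product of sample sizes from expert logs. Our cloning and tilting steps follow their design. Their bound includes the demonstrator's sub-optimality as an additive term, so iterating it gives a bound that grows with the number of generations. Our protection step and drift analysis remove the need for a good demonstrator. The rare states in our lower bound follow Rajaraman et al. (2020).

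**Self-consuming training.** Ferbach et al. (2024), Yi et al. (2025) and Wang et al. (2026) analyze particular retraining rules with curated, verified or reward-weighted samples. We optimize over all rules and trade logs against fresh interaction with an unknown environment.

**Tools.** That KL regularization averages errors across iterations is known from Azar et al. (2012) and Vieillard et al. (2020), where the previous iterate is retained. Our exploration step adapts the $1/n$ bonuses of Ménard et al. (2021). The factor $\omega$ in the protection step follows the dilated bonuses of Luo et al. (2021). Theorem 4.2 uses standard stochastic approximation (Nemirovski et al., 2009).

Algorithm 1 combines the Gibbs-sampler view of iterated learning (Griffiths and Kalish, 2007) with utility-weighted data augmentation (Müller et al., 2004). Theorem 5.1 uses a direct-product argument with advice, in the spirit of Nisan et al. (1999). Theorem 5.2 is in the spirit of Hellman and Cover (1970).

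## B Missing Proofs of Section 3

**Proof of Theorem 3.1.** Put $k=N_0/2$. We first study the ideal chain on $\mathcal R$, in which $J$ trajectories are always available. Let $\nu(\sigma)\propto e^{kV^\sigma/H}$.

*Stationary law.* Under $\sigma$, the kept sample $T$ is a Poisson process of total intensity $kV^\sigma/H$. As a function of $\sigma$, its likelihood is proportional to $e^{-kV^\sigma/H}\prod\sigma(a|x)$. Multiplying by $\nu(\sigma)$ cancels the exponential. So Step 3 samples exactly from the posterior given $T$ under the prior $\nu$.

The chain is therefore reversible with respect to $\nu$. Its spectrum is nonnegative, because its quadratic form is $f\mapsto\mathbb E[(\mathbb E[f(\sigma)|T])^2]$. Since $\nu(\sigma)\le e^{-k(V^{\sigma^*}-V^\sigma)/H}$,
$$\frac kH\,\mathbb E_\nu[V^{\sigma^*}-V^\sigma]\le\mathbb E_\nu\log\frac1{\nu(\sigma)}\le\log M .$$

*Mixing.* Take a nonempty $B\subset\mathcal R$ with $\sigma^*\notin B$. The climb from the heaviest element of $B$ contains consecutive policies $\sigma\in B$ and $\sigma'\notin B$. Both have $\nu$-mass at least $\nu(B)/M$. Coupling their trajectories shows that their laws of $T$ are within total variation $\mathbb E J/N_0=1/2$.

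Let $f_B$ be the density of $T$ jointly with the event that the policy lies in $B$, under the prior $\nu$. The stationary flow across the cut is
$$\int\frac{f_Bf_{B^c}}{f_B+f_{B^c}}\ge\frac12\int\min\{f_B,f_{B^c}\}\ge\frac{\nu(B)}{4M}.$$
So the conductance is at least $1/(4M)$.

A reversible chain with nonnegative spectrum and conductance $\varphi$ is within total variation $e^{-t\varphi^2/2}/\min\nu$ of $\nu$ after $t$ steps, from any start (Levin and Peres, 2017, Chapters 12–13). Here $\min\nu\ge e^{-k}/M$. Hence $t=\lceil32M^2(k+\log(MN_0))\rceil$ steps give distance at most $1/N_0$.

*The actual chain.* We have $\rho_g\in\mathcal R$ for $g\ge1$, and $\Pr(J>N_0)\le e^{-N_0/6}$ by the Chernoff bound. For $g>t$, couple the last $t$ steps with the ideal chain. This gives
$$\mathbb E\,\text{Sub-opt}(\rho_g)\le\text{Sub-opt}(\sigma^*)+\frac{2H\log M}{N_0}+\frac H{N_0}+Hte^{-N_0/6}.$$
If $N_0\ge C\log(MN_0)$, the last term is at most $H/N_0$. Otherwise the claimed bound exceeds $H$ and is trivial. ∎

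## C Missing Proofs of Examples

### C.1 Tabular MDPs

Put $D=HSA$, $\kappa=1600D\ell/N_1$ and $\zeta=\Lambda\kappa$. Since $N_1\ge m\Lambda^2\ell$, the parameters satisfy
$$\eta H\ge\Lambda,\qquad \eta^2H^2\kappa=\frac{1600D}m,\qquad \zeta\le\frac{1600D}{m\Lambda}\le\frac{320A}{m\ell}. \tag{3}$$

Let $\Phi(\sigma)=\mathrm{KL}(\pi^*\|\sigma)$. Our potential measures the *clone* of a policy:
$$\Psi(\rho)=\eta^{-1}\,\mathbb E\,\Phi(\bar\rho),$$
where $\bar\rho$ is built from fresh logs of $\rho$. Since $\bar\rho\ge1/(N_0+A)$, we have $0\le\Psi\le H\ell/\eta\le1$.

**Lemma C.1 (Cloning).** *If $\rho$ gives every action positive probability, then*
$$\eta\Psi(\rho)\le\Phi(\rho)+\sum_x\mu^{\pi^*}(x)\min\Big\{\ell,\ \frac A{N_0\mu^\rho(x)}\Big\}.$$

*Proof.* Write
$$\log\frac{\rho(a|x)}{\bar\rho(a|x)}=\log\frac{\rho(a|x)(X(x)+1)}{X(x,a)+1}+\log\frac{X(x)+A}{X(x)+1}.$$
A $\mathrm{Bin}(n,p)$ variable $Z$ satisfies $\mathbb E[1/(Z+1)]\le1/((n+1)p)$. Given $X(x)$, the count $X(x,a)$ is binomial, so the first term has nonpositive mean by Jensen's inequality.

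The second term is at most $\min\{\log A,\ A/(X(x)+1)\}$, and $X(x)\sim\mathrm{Bin}(N_0,\mu^\rho(x))$. Take expectations and sum against $\mu^{\pi^*}$. ∎

**Lemma C.2 (Exploration).** *With probability at least $1-N^{-2}$, the algorithm does not stop at Step 3 and the data of Step 2 satisfy the following.*

*(i) For all $z$ and all $f$ with values in $[0,F]$, each of $P_zf$ and $\hat P_zf$ is at most $\omega$ times the other plus $Fu(z)$.*

*(ii) Every $\pi$ has $\langle\mu^\pi,1/\max\{n,\Lambda\}\rangle\le\kappa$. In particular, $\langle\mu^\pi,u\rangle\le\zeta$ and $\langle\mu^\pi,\mathbf 1\{n<\Lambda\}\rangle\le\zeta$.*

*(iii) Let $f\ge0$ be a state function whose sum along any sequence of states, one per layer, is at most $F$. For every $\pi$, each of $\langle\mu^\pi,f\rangle$ and $\langle\hat\mu^\pi,f\rangle$ is at most $e$ times the other plus $eF\zeta$.*

*Proof.* Consider adapted indicators $I_t$ with conditional means $p_t$, and let $\alpha\in(0,1]$. The processes
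$$\exp\sum_t\big(\alpha I_t-(\alpha+\alpha^2)p_t\big)\quad\text{and}\quad\exp\sum_t\big((\alpha-\alpha^2/2)p_t-\alpha I_t\big)$$
are supermartingales. By Ville's inequality, with probability at least $1-2e^{-\ell}$ and at all times, each of $\sum I_t$ and $\sum p_t$ is at most $(1+\alpha)$ times the other plus $2\ell/\alpha$.

Apply this with $\alpha=1/H$ to each transition $(z,x')$ in Step 2. Apply it with $\alpha=1$ to the visits to each $z$, separately in Steps 2 and 3. The total failure probability is at most $6DSe^{-\ell}\le N^{-2}$. Summing over $x'$ proves (i), and the same statement for every $\hat P^t,u_t$.

Let $\bar n_t=\sum_{s<t}\mu^{\pi_s}$. The number of replay visits to $z$ is at least $4\bar n_{K+1}(z)-\ell\ge2n(z)-5\ell$. This is at least $n(z)$ for known $z$, so the algorithm does not stop.

For (ii), part (i) gives $u_t(z)+P_zY_t\le2u_t(z)+\omega\hat P^t_zY_t$. Values for the reward $\min\{1/H,u_t\}=\lambda/\max\{n_t,\Lambda\}$ never exceed 1, so backward induction shows that $Y_t$ dominates them. Part (i) also gives $Y_t(z)\le4u_t(z)+\omega^2P_zY_t$. Unrolling this under $\pi_t$ and using $n_t\le n$, we obtain
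$$\lambda\max_\pi\langle\mu^\pi,1/\max\{n,\Lambda\}\rangle\le Y_t(x_1)\le4e^2\langle\mu^{\pi_t},u_t\rangle .$$
Since $\bar n_{t+1}+1\le2n_t+2\ell+2\le3\max\{n_t,\lambda\}$,
$$\sum_{t\le K}\langle\mu^{\pi_t},u_t\rangle\le3\lambda\sum_z\sum_{t\le K}\frac{\bar n_{t+1}(z)-\bar n_t(z)}{\bar n_{t+1}(z)+1}\le3\lambda D\ell .$$
Averaging over $t$ and using $K\ge N_1/18$ proves (ii).

For (iii), let $\hat w\in[0,F]$ be the value function of $\pi$ for the reward $f$ under $\hat P$. By (i),
$$\omega^{-1}P_z\hat w-Fu(z)\le\hat P_z\hat w\le\omega P_z\hat w+Fu(z).$$
Unroll both inequalities under the true transitions, and use $\omega^H\le e$ and (ii). This gives
$$e^{-1}\langle\mu^\pi,f\rangle-F\zeta\le\langle\hat\mu^\pi,f\rangle\le e\langle\mu^\pi,f\rangle+eF\zeta.\qquad∎$$

The next lemma is the key step. It bounds the cost of the next cloning by $O(D/m)$, however poorly $\rho^+$ covers $\pi^*$.

**Lemma C.3 (Protection).** *If (i)–(iii) hold, then*
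$$\mathrm{KL}(\hat\pi\|\rho^+)=O(D/m)\qquad\text{and}\qquad\eta\Psi(\hat\pi)\le\Phi(\rho^+)+O(D/m).$$

*Proof.* By first-order optimality and concavity, $\pi^\circ$ also maximizes the objective obtained by linearizing the logarithms in (2) at $\pi^\circ$. Up to a constant, that objective is the left side of
$$\sum_h\omega^{h-1}\sum_{x\in\mathcal X_h}\hat\mu^\pi(x)\big(b(x)-k_\pi(x)\big)=U(x_1)-\sum_h\omega^{h-1}\sum_{x\in\mathcal X_h}\hat\mu^\pi(x)\,\mathrm{KL}\big(\pi(\cdot|x)\|\hat\pi(\cdot|x)\big).$$
This identity follows by telescoping the formula for $\log(\hat\pi/\rho^+)$. Hence $\pi^\circ$ agrees with $\hat\pi$ wherever $\hat\mu^{\pi^\circ}(x)>0$, and so $\hat\mu^{\hat\pi}=\hat\mu^{\pi^\circ}$. Taking $\pi=\hat\pi$ in the identity gives
$$U(x_1)+\langle\hat\mu^{\hat\pi},k_{\hat\pi}\rangle\le e\langle\hat\mu^{\hat\pi},b\rangle\le ec_0D/m. \tag{4}$$

Because $0\le b\le c_0\ell$, both $U$ and $k_{\hat\pi}$ take values in $[0,\bar U]$, where $\bar U=ec_0H\ell$. By (3), $H\bar U\zeta=O(D/m)$. Applying (iii) to $k_{\hat\pi}$ and using (4) proves the first claim.

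Next apply (iii) to the indicator of a state $x$. With (3), it gives
$$m\hat\mu^{\hat\pi}(x)+A/\ell\le900\big(m\mu^{\hat\pi}(x)+A/\ell\big).$$
Therefore $b(x)\ge\min\{\ell,A/(N_0\mu^{\hat\pi}(x))\}$, and Lemma C.1 yields
$$\eta\Psi(\hat\pi)\le\Phi(\hat\pi)+\langle\mu^{\pi^*},b\rangle .$$
Finally, (i) gives, for $z=(x,a)$,
$$\log\frac{\hat\pi(a|x)}{\rho^+(a|x)}\ge b(x)+P_zU-U(x)-\bar Uu(z).$$
Summing against $\mu^{\pi^*}$ and telescoping,
$$\Phi(\hat\pi)+\langle\mu^{\pi^*},b\rangle\le\Phi(\rho^+)+U(x_1)+\bar U\zeta .$$
The second claim now follows from (4). ∎

To analyze the tilt, attach to each pair $z$ an infinite i.i.d. list of (reward, next state) samples. The lists are independent of each other and of Steps 1–2, and replay visits read them in order. The *ideal* algorithm never stops at Step 3 and uses the first $n(z)$ entries of each list. It agrees with Algorithm 2 on the event of Lemma C.2.

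**Lemma C.4 (Tilting).** *Condition on the logs and on Step 2 data satisfying (i)–(iii). The ideal algorithm satisfies*
$$\mathbb E\big[\eta\,\text{Sub-opt}(\hat\pi)+\Phi(\rho^+)\big]\le\Phi(\bar\rho)+O(D/m).$$

*Proof.* Let $\xi(z)=Q(z)-\eta r(z)-P_zW$. In layer $h$, both $Q$ and $W$ lie in $[0,\eta(H-h+1)]$, so $|\xi|\le\eta H$. For every $\pi$, telescoping under the true transitions gives
$$\mathrm{KL}(\pi\|\bar\rho)-\mathrm{KL}(\pi\|\rho^+)=\langle\mu^\pi,Q-W\rangle=\eta V^\pi+\langle\mu^\pi,\xi\rangle-W(x_1).$$
Subtract the cases $\pi=\pi^*$ and $\pi=\hat\pi$:
$$\eta\,\text{Sub-opt}(\hat\pi)+\Phi(\rho^+)=\Phi(\bar\rho)+\mathrm{KL}(\hat\pi\|\rho^+)+\langle\mu^{\hat\pi}-\mu^{\pi^*},\xi\rangle-\mathrm{KL}(\hat\pi\|\bar\rho). \tag{5}$$

Let $\xi^\circ$ equal $\xi$ on known pairs and zero elsewhere. By (ii) and (3), replacing $\xi$ by $\xi^\circ$ changes the right side of (5) by at most $2\eta H\zeta\le2\eta^2H^2\kappa=O(D/m)$.

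Given the lists of all later layers, $\xi^\circ(z)$ has mean zero. In particular, $\mathbb E\langle\mu^{\pi^*},\xi^\circ\rangle=0$. Under the same conditioning, Hoeffding's lemma gives $\mathbb Ee^{\xi^\circ(z)}\le e^{s(z)}$, where
$$s(z)=\frac{\eta^2H^2}{8\max\{n(z),\Lambda\}}.$$
Fix a path $z_1,\dots,z_H$ and integrate out the lists of layer 1, then layer 2, and so on. This shows that $\mathbb E\exp\sum_h(\xi^\circ-s)(z_h)\le1$.

For every realization of the lists, the Donsker–Varadhan inequality gives
$$\langle\mu^{\hat\pi},\xi^\circ-s\rangle-\mathrm{KL}(\hat\pi\|\bar\rho)\le\log\mathbb E_{(z_h)\sim\bar\rho}\exp\sum_h(\xi^\circ-s)(z_h).$$
The right side has nonpositive mean, by Jensen's inequality and Fubini's theorem. Also $\langle\mu^{\hat\pi},s\rangle\le\eta^2H^2\kappa/8=O(D/m)$. Substituting these bounds and the first claim of Lemma C.3 into (5) finishes the proof. ∎

**Proof of Theorem 4.1.** Add the bound of Lemma C.4 to the second claim of Lemma C.3. Then average over the logs, which are independent of Step 2. Since $0\le\text{Sub-opt}+\Psi\le2H$, the failure event of Lemma C.2 costs at most $2H/N^2$. Hence
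$$\mathbb E\big[\text{Sub-opt}(\hat\pi)+\Psi(\hat\pi)\big]\le\Psi(\rho)+O\Big(\frac D{m\eta}\Big)+\frac{2H}{N^2}.$$
This is the drift condition with $B=H\ell/\eta$. Moreover,
$$\frac D{m\eta}=H^2SA\sqrt{\frac\ell{mN_1}}\le H^2SA\sqrt{\frac{\ell}{N_0N_1}}+\frac{5H^4S^2A\ell^2}{N_1},\qquad B=\frac{m\ell}{SA}\cdot\frac D{m\eta}.$$
Now apply (1), using $m\le N_0$. ∎

**Proof of Corollary 4.1.** Let $\mathcal R$ contain the policies that use at most two actions per state, with probabilities that are multiples of $1/N_0$. Then $M\le(A^2(N_0+1))^{HS}$.

To climb to $\pi^*$, treat the states one at a time, starting from the last layer. At state $x$, move mass in steps of $1/N_0$, first to the better of the two current actions and then to $\pi^*(x)$. All later layers already follow $\pi^*$, so no step lowers the value. Each step changes the trajectory law by at most $1/N_0$. Apply Theorem 3.1. ∎

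### C.2 Linear Contextual Bandits

**Proof of Theorem 4.2.** First-order optimality of $\pi_e$ gives $\operatorname{tr}(\Sigma^{-1}\Sigma^\pi)\le d$ for all $\pi$. Change coordinates so that $\Sigma=I$. Then $\|v^\pi\|^2\le\mathbb E_\pi\|\phi\|^2\le d$.

Write $v,v',v^*$ for the mean features of $\rho,\hat\pi,\pi^*$, and let $\xi=\eta(\hat\theta-\theta^*)+(\hat v-v)$. Its two parts are independent and have mean zero, so
$$\mathbb E\|\xi\|^2\le\eta^2d/N_1+d/N_0=2d/N_0 .$$
The point $v'$ maximizes $(\eta\theta^*+\xi)^\top w-\frac12\|w-v\|^2$ over the convex set of mean features. By strong concavity,
$$(\eta\theta^*+\xi)^\top(v^*-v')\le\tfrac12\|v^*-v\|^2-\tfrac12\|v^*-v'\|^2-\tfrac12\|v'-v\|^2 .$$
Now use $\mathbb E\,\xi^\top(v-v^*)=0$ and $\xi^\top(v'-v)\le\frac12\|\xi\|^2+\frac12\|v'-v\|^2$. We obtain the drift condition with
$$\Psi(\rho)=\frac{\|v^*-v^\rho\|^2}{2\eta},\qquad B=\frac{2d}\eta,\qquad\varepsilon=\frac d{\eta N_0}.$$
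Apply (1). ∎

**Proof of Corollary 4.2.** For $N_1\ge N_0$, use Theorem 4.2. Otherwise take a $1/N_0$-net of the ball of radius $\sqrt d$, with at most $(3\sqrt dN_0)^d$ points. Fix a greedy policy for each point. The best of these, $\sigma^*$, has gap at most $2/N_0$.

Let $\mathcal R$ consist of the mixtures of two such policies, with weights that are multiples of $1/N_0$. To climb, move all weight stepwise to the better component, and then to $\sigma^*$. Theorem 3.1 gives $\mathrm{Gap}_\infty=\tilde O(d/N_0)$. ∎

## D Missing Proofs in Section 5

### D.1 Hard Instance

Set
$$p=\frac1{64N_0\log(2A)},\qquad\Delta=\frac12\sqrt{\frac{N_0}{N_0+N_1/A}} .$$
Both families of instances have the following structure, indexed by $\theta\in[A]^J$.

- There are $J$ *rare* states, each visited with probability $p$ under every policy. At rare state $j$, action $\theta_j$ succeeds with probability $(1+\Delta)/2$, and all other actions with probability $(1-\Delta)/2$. A success is worth at least $L$ more than a failure.
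- There are $F$ *common* states, each visited with probability at least $1/6$ under every policy. There, actions do not affect transitions, and action 1 earns $1/2$ more than any other action.

**Linear case.** Take $A=2$, $J=d-1$ and $F=L=1$, and let $e_0,\dots,e_J$ be the standard basis. The two actions at rare context $j$ have features $(e_0\pm e_j)/2$ and Bernoulli rewards. The two actions at the common context have features $e_0/2$ and $0$. The parameter is $\theta^*=(1,\pm\Delta,\dots,\pm\Delta)$.

**Tabular case.** Each layer after the first has three common states: *hub*, *good* and *bad*. The state $x_1$ is also common and leads to each of the three with probability $1/3$. Good leads to good, and bad leads to bad.

Each of the layers $3,\dots,\lfloor H/2\rfloor$ has $S-3$ rare states. They are entered from the previous hub, with transition probabilities chosen to give visit probability $p$. Otherwise the hub leads to the next hub. This is feasible because $Jp\le1/6$. A success leads to good, and a failure leads to bad.

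Rewards are zero at rare states and $\frac12\mathbf 1\{a=1\}+\frac12\mathbf 1\{\text{good}\}$ at common states. Thus $HS/28\le J\le HS$, $F\le3H$ and $L=H/4$.

In both cases, summing the optimal action gaps along a trajectory gives
$$\text{Sub-opt}(\pi)\ge\frac1{12}\sum_{x\text{ common}}\pi(a\ne1|x)+Lp\Delta\sum_j\pi(a\ne\theta_j|j). \tag{6}$$

### D.2 Proof of Theorem 5.1

Draw $\theta$ uniformly and let $\epsilon_g=\mathbb E\,\text{Sub-opt}(\rho_g)$. Fix a generation $g$. Draw guesses $\hat a_j\sim\rho_g(\cdot|j)$, and let $\mathrm{Err}$ count the indices with $\hat a_j\ne\theta_j$.

Let $\mathcal S$ record the states of each of the $N$ episodes up to its visit to a rare state, or all its states if there is no such visit. These do not depend on actions, so $\mathcal S$ can be drawn in advance, independently of $(\theta,\rho_{g-1})$. Let $n_j$ be the number of visits to rare state $j$.

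**Step 1: Bound the information in the logged actions.** For each common state $x$, draw a list of $N_0$ independent actions from $\rho_{g-1}(\cdot|x)$, to be used at its successive logged visits. Let the *message* $Z$ consist of the counts of actions $2,\dots,A$ in each list, together with the actions taken at logged visits to rare states.

Given the counts, each list is in uniformly random order, whatever $\theta$ and $\rho_{g-1}$ are. So the whole generation can be simulated from $(\mathcal S,Z)$, private randomness, and $n_j$ pulls of each bandit $j$.

Given $\mathcal S$, the actions at rare states have entropy at most $N_0Jp\log A\le J/64$. By (6), the counts have expected total at most $12N_0\epsilon_{g-1}$. Comparing with independent geometric distributions bounds their entropy, for any $s>0$, by
$$12sN_0\epsilon_{g-1}+FA\log\Big(1+\frac1{e^s-1}\Big).$$
Call $s$ *admissible* if the last term is at most $J/64$. For admissible $s$,
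$$I(\theta;Z\,|\,\mathcal S)\le J/32+12sN_0\epsilon_{g-1}. \tag{7}$$

**Step 2: Bound the errors made without a message.** First consider one bandit with $n_j\le2Np$ pulls. Compare it with the bandit in which every action succeeds with probability $(1-\Delta)/2$. The relative entropy per pull of the special action is at most $4\Delta^2$. Pinsker's inequality, averaged over the special action, shows that any guess is correct with probability at most
$$1/A+\sqrt{2n_j\Delta^2/A}\le3/4 .$$

Now fix $\mathcal S$, and let $\mathbb Q$ be the law of the simulation when $Z$ is replaced by a copy independent of $\theta$. At any time, let $w_j$ be the largest conditional mean of $e^{-\mathbf 1\{\hat a_j\ne\theta_j\}}$ attainable in bandit $j$ alone, given its history and its remaining pulls.

Under $\mathbb Q$, the posterior of $\theta$ is a product. A pull changes only one $w_j$ and cannot raise its conditional mean. So $\prod_jw_j$ is a supermartingale, and at the end it dominates the conditional mean of $e^{-\mathrm{Err}}$. Initially every $w_j\le1$, and $w_j\le1-(1-e^{-1})/4\le e^{-1/8}$ whenever $n_j\le2Np$. Therefore
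$$-\log\mathbb E_{\mathbb Q}\,e^{-\mathrm{Err}}\ge\tfrac18\,\#\{j:n_j\le2Np\}.$$
By Markov's inequality, the right side has mean at least $J/16$ over $\mathcal S$.

**Step 3: Combine the bounds.** Averaged over $\mathcal S$, the relative entropy of the true law with respect to $\mathbb Q$ is $I(\theta;Z|\mathcal S)$. The Donsker–Varadhan inequality and (7) give $\mathbb E\,\mathrm{Err}\ge J/32-12sN_0\epsilon_{g-1}$. By (6),
$$\epsilon_g\ge Lp\Delta\,\big(J/32-12sN_0\epsilon_{g-1}\big).$$
Setting $\epsilon_{g-1}=0$ proves the statement about logs of $\pi^*$. Averaging over $g$ shows that some $\theta$ has
$$\mathrm{Gap}_\infty\ge\frac{Lp\Delta J/32}{1+12sN_0Lp\Delta}.$$

The numerator has the order claimed in (a) and (b). The choice $s=\log(1+64FA/J)=O(\log 2A)$ is always admissible and makes the denominator $O(1+L\Delta)$. This is $O(1)$ in the linear case. In the tabular case it is always $O(H)$, and it is $O(1)$ when $N_1\ge H^2AN_0$. Finally, if $S\ge CA\log H$, then $s=1/H$ is admissible and the denominator is again $O(1)$. ∎

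### D.3 Proof of Theorem 5.2

In environment $+$, the two arms have means $(1+\Delta)/2$ and $(1-\Delta)/2$. Environment $-$ swaps them. Let $\delta=1/(16G)$ and $\Delta=c/\sqrt{N\log(1/\delta)}$.

Given the behavior arm, the log-likelihood ratio of one generation is a sum of at most $N$ increments. Each has absolute value at most $4\Delta$ and conditional mean at most $4\Delta^2$. For small $c$, Azuma's inequality shows that the sum exceeds $\log(9/8)$ with probability at most $\delta$. So every event $E$ of that generation satisfies
$$\Pr\nolimits_\pm(E\,|\,\text{behavior arm})\le\tfrac98\Pr\nolimits_\mp(E\,|\,\text{behavior arm})+\delta. \tag{8}$$

Let $T_g$ be the total variation distance between the laws of $\rho_g$ in the two environments. Then $T_0=0$, and (8) gives $T_{g+1}\le T_g+1/8+\delta$.

Suppose now that $T_g\ge1/2$. Choose the arm $i$ for which $x=\Pr_+(\rho_g=i)$ and $y=\Pr_-(\rho_g=i)$ satisfy $x-y=T_g$. Then $x\ge2y$ and $1-y\ge2(1-x)$. Let $E$ be an event determined by $\rho_{g+1}$ with $\Pr_+(E)-\Pr_-(E)=T_{g+1}$. Put $a_\pm=\Pr_\pm(E^c|\rho_g=i)$ and $b_\pm=\Pr_\pm(E|\rho_g\ne i)$. By (8),
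$$T_{g+1}-T_g=(ya_--xa_+)+\big((1-x)b_+-(1-y)b_-\big)\le2\delta .$$

It follows that $T_g\le1/2+1/8+2G\delta=3/4$ for all $g\le G$. In each generation, the probabilities of deploying the worse arm in the two environments thus sum to at least $1/4$. So one of the environments has $\mathrm{Gap}_G\ge\Delta/8$. ∎
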